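# Probabilistically Exact Convexification of Quadratic Optimization with Indicators in Every Spatial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi and Gómez showed that quadratic optimization with indicators and a banded matrix has a polynomial-size inner convexification that is exact with probability $1-\delta$ over the data. Their construction requires the variables to lie on a line. We remove this requirement. Our result holds on lattices of any fixed dimension, and hence on every support graph of polynomial growth, with no bound on treewidth. Once the regularization exceeds a constant independent of $n$, light-tailed data admit a second-order cone formulation of size $O(n(n/\delta)^\gamma)$, where $\gamma\to0$ as the regularization grows. Sub-Gaussian data may be correlated, and data with one finite moment give quasi-polynomial size. A threshold is unavoidable: in the plane, the hypotheses that suffice on the line can force size $2^{\Omega(\sqrt n/\log n)}$.

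## 1 Introduction

For a positive definite matrix $Q\in\mathbb R^{n\times n}$, a data vector $\alpha$ and a regularization vector $\beta$, consider
$$\min_{(t,x,z)\in\mathcal P}\ t+\alpha^\top x+\beta^\top z,\tag{1}$$
where
$$\mathcal P:=\{(t,x,z)\in\mathbb R_+\times\mathbb R^n\times\{0,1\}^n:\ t\ge x^\top Qx,\ \ x_i(1-z_i)=0\ \ \forall i\}.$$

Problem (1) models the recovery of a sparse signal from noisy observations, with $Q_{ij}\ne0$ when components $i$ and $j$ are neighbors. For a time series, $Q$ is banded. For images, disease maps [2] and their space-time versions, the neighbors form a grid of dimension two or more.

A description of $\operatorname{conv}(\mathcal P)$ turns (1) into a convex program whose constraints do not depend on $(\alpha,\beta)$. Compact descriptions are known only for special matrices [4, 11, 14]. Fattahi and Gómez [6] proposed to convexify a subset of $\mathcal P$ that contains an optimal solution with high probability, and they obtained polynomial size for every fixed bandwidth. Their argument rests on the fact that a short run of zeros cuts a banded problem in two.

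A grid has no such cuts: halving a $\sqrt n\times\sqrt n$ grid takes about $\sqrt n$ zeros. We show that compact probabilistically exact convexifications nevertheless exist in every dimension. The proofs are collected in the appendix.

## 2 Probabilistic Exactness

For $\mathcal X\subseteq\mathcal P$, let $h_{\mathcal X}(\alpha,\beta)$ be the infimum of the objective of (1) over $\mathcal X$. Call $\mathcal X$ *upward-closed* if it is closed and increasing $t$ preserves membership. We use the definition of [6] unchanged.

**Definition 1 (Probabilistic exactness).** Let $\mu$ be a probability measure on $\mathbb R^n$ and let $\Gamma\subseteq\mathbb R^n$. A nonempty upward-closed set $\mathcal X\subseteq\mathcal P$ is a *$(\mu,\Gamma,\delta)$-probabilistically exact approximation* of $\mathcal P$ if
$$\mathbb P_{\alpha\sim\mu}\big(h_{\mathcal X}(\alpha,\beta)=h_{\mathcal P}(\alpha,\beta)\ \text{ for all }\beta\in\Gamma\big)\ge1-\delta .$$
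In that case $\operatorname{conv}(\mathcal X)$ is a *$(\mu,\Gamma,\delta)$-probabilistically exact convexification*.

The *size* of an extended second-order cone programming (SOCP) formulation is its number of variables and linear constraints plus the total dimension of its cones.

## 3 Application to Lattice Structures

Index the variables by an arbitrary set $V\subset\mathbb Z^d$ of $n$ *sites*. Distances are measured in the maximum norm $\|\cdot\|$. We call $Q$ *$(d,b)$-banded* if $Q_{ij}=0$ whenever $\|i-j\|>b$. Ordinary banded matrices are the case $d=1$.

This class includes every matrix whose support graph has polynomial growth. Indeed, if each ball of radius $r>1$ in a graph has at most $r^D$ vertices, then its vertices can be placed injectively in $\mathbb Z^{O(D\log D)}$ with adjacent vertices at distance one [12].

**Assumption 1 (Spectrum and regularization).** There are constants $0<\lambda_{\min}<\lambda_{\max}$ and $\beta_0>0$ such that
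$$\lambda_{\min}I\preceq Q\preceq\lambda_{\max}I,\qquad \Gamma\subseteq\{\mathbf 0\}\cup[\beta_0,\infty)^n .$$

This is the assumption of [6]. Write $\log_+y:=\max\{0,\log y\}$ and set
$$g:=\Big(1-\frac{\lambda_{\min}}{\lambda_{\max}}\Big)^{-1/(2b)}>1,\qquad Z:=\sum_{u\in\mathbb Z^d}g^{-\|u\|},\qquad a:=\frac{\lambda_{\min}}{Z}\sqrt{\frac{\beta_0}{\lambda_{\max}}}.$$

**Theorem 1 (Probabilistic exactness in every dimension).** *Let $Q$ be $(d,b)$-banded and let Assumption 1 hold. Fix $s\in(0,d]$, $q>0$ and $M\ge1$. There are constants $C=C(d,b,\lambda_{\min},\lambda_{\max},s)$ and $p_\star<1$, the latter depending also on $q$ and $M$, with the following property. Let $\mu$ be a product measure such that, for all $i$,*
$$\text{(i)}\ \ \mathbb P(|\alpha_i|\le a)\ge p_\star,\qquad\qquad\text{(ii)}\ \ \mathbb E\exp\big(q\log_+^s(|\alpha_i|/a)\big)\le M .$$
*Then, for every $\delta\in(0,1]$, the set $\mathcal P$ has a closed $(\mu,\Gamma,\delta)$-probabilistically exact convexification with an exact extended SOCP formulation of size at most*
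$$Cn\exp\Big(C\big[q^{-1}\log(2n/\delta)\big]^{d/s}\Big).\tag{2}$$
*In particular, for $s=d$ the size is at most $Cn(2n/\delta)^{C/q}$.*

For $s=1$, condition (ii) is the moment condition of [6]. Since $a$ is proportional to $\sqrt{\beta_0}$, condition (i) holds as soon as $\beta_0$ exceeds a constant.

**Corollary 1 (Explicit families).** *Let $Q$ and $\Gamma$ be as in Theorem 1. In each case below there is a constant $\beta_\star$, independent of $n$ and $\delta$, such that the conclusion holds with the stated size whenever $\beta_0\ge\beta_\star$.*

1. *Correlated sub-Gaussian data, meaning $\mathbb Ee^{u^\top\alpha}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$: size $Cn(2n/\delta)^{C\sigma^2/\beta_0}$, with $C=C(d,b,\lambda_{\min},\lambda_{\max})$.*
2. *Independent coordinates with $\mathbb E\exp(|\alpha_i|^\zeta)\le M$ for some $\zeta>0$ (Gaussian, Laplace, bounded): size $O(n(n/\delta)^\gamma)$ for any prescribed $\gamma>0$.*
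3. *Independent coordinates with $\mathbb E|\alpha_i|^q\le M$ for some $q>0$ (Cauchy, Student-$t$): size $n\exp(O(\log^d(2n/\delta)))$.*

On the line, any positive mass near zero gives polynomial size [6]. This fails in the plane, so the threshold in (i) cannot be dropped.

**Theorem 2 (Necessity of a threshold).** *Fix $p_0\in(0,1)$ and let $\Gamma=[1/2,\infty)^n$. Under $\mu$, let the $\alpha_i$ be independent, equal to $0$ with probability $p_0$ and to $-2$ otherwise. For some $b=b(p_0)$ and infinitely many $n$, there is a $(2,b)$-banded $Q$ with spectrum in $[3/4,5/4]$ for which every $(\mu,\Gamma,1/2)$-probabilistically exact convexification needs SOCP size $2^{\Omega(\sqrt n/\log n)}$ and semidefinite size $2^{n^{\Omega(1)}}$.*

Taking $\mathcal X=\mathcal P$ shows that the same bounds apply to the full convex hull of these instances. Theorem 1 therefore has no deterministic counterpart.

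**Comparison with existing results.** The closest result is Theorem 1 of [6], which treats $d=1$. For $b=1$ it gives size $O(n\log^2(2n/\delta))$, which we do not improve. For $b\ge2$ it gives $O(n\log(2n/\delta)(n/\delta)^{\gamma_b})$, and the constants in its proof yield $\gamma_b>11$ for every $\beta_0$. Our theorem keeps the same notion of exactness and the same family $\Gamma$, covers every $d$, and approaches linear size. The price is the threshold (i), which is necessary, and a tail condition that strengthens with $d$. We do not know whether the bound in Corollary 1(3) can be made polynomial for $d\ge2$. Our constants are large and have not been optimized.

Other results for graphs of polynomial growth require small separators. Bhathena et al. [3] give an exact algorithm under bounded treewidth and a margin condition. Choi et al. [4] give $\epsilon$-accurate formulations when the variable ordering has bounded boundary size. Neither hypothesis holds on a square grid.

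In our regime, a single instance splits into small subproblems once $\alpha$ is known. The difficulty is to choose one set $\mathcal X$, before seeing $\alpha$, whose convex hull is compactly representable.

### 3.1 Key Idea: Antichains

Parts of a support at distance greater than $b$ do not interact. We may thus view a support as a packing of small pieces. The polytope of all packings is too complicated, so we keep only the packings that are antichains of a suitable partial order.

**Definition 2 (Words and antichains).** A *word* $\mathsf W=(S_1,\dots,S_T)$ is a sequence of nonempty subsets of $V$, called *letters*, with repetitions allowed. Write $i\to j$ if $i<j$ and $\operatorname{dist}(S_i,S_j)\le b$. A set $\mathcal A$ of positions is an *antichain* if no directed path joins two of its members. The word *represents* the sets $\bigcup_{i\in\mathcal A}S_i$, where $\mathcal A$ is an antichain. Its *load* is the largest number of positions whose letters share a site. Let
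$$\mathcal P(\mathsf W):=\{(t,x,z)\in\mathcal P:\ \mathsf W\text{ represents }\operatorname{supp}(z)\}.$$

Two questions must be answered.

*1. Does one word of small load represent all likely optimal supports?* Section 3.2 constructs a word that represents every set containing no large "island". Section 3.3 shows that optimal supports have this property with high probability.

*2. Is $\operatorname{conv}(\mathcal P(\mathsf W))$ tractable?* Section 3.4 gives an exact formulation of size $O(n\nu^2)$ for any word of load $\nu$.

### 3.2 Islands and a Universal Word

Let $\Lambda\ge2$ be an integer, fixed in (3) below, and set $r_k:=\Lambda^{(k+1)^2}$ for $k\ge0$. The *level* of a nonempty finite set $I$ is $k(I):=\lfloor\log_2|I|\rfloor$.

**Definition 3 (Islands).** Every singleton in $V$ is an *island*. If $I$ and $I'$ are disjoint islands with $\operatorname{dist}(I,I')\le r_{\min\{k(I),k(I')\}+1}$, then $I\cup I'$ is an island.

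This is a variant of the cumulative merging of Ménard and Singh [15]. Related multiscale decompositions appear in the work of Fröhlich and Spencer [9] and Gács [10]. Although islands can be very spread out, there are few of them.

**Lemma 1 (Counting islands).** *An island of level $k$ has diameter less than $2^{k+1}r_k$. Moreover, there is $c_1=c_1(d)\ge1$ such that, for $v\in V$ and $1\le N\le m$, at most*
$$\Lambda^{c_1N\log_2^2(2m/N)}$$
*sets of size $N$ lie in some island of size $m$ containing $v$. In particular, at most $\Lambda^{c_1m}$ islands of size $m$ contain $v$.*

Put $\chi:=4^d$ and $c_2:=5d+2c_1$. Fix $\Lambda=\Lambda(d,b)$ so that
$$\Lambda\ge\max\{b,\,16(\chi+1)\},\qquad\Lambda^2\ge3+c_2\log_2\Lambda .\tag{3}$$

**Theorem 3 (Universal word).** *For each $K\ge0$ there is a word $\mathsf W_K$ of load at most $\exp(c_32^K)$, with $c_3=c_3(d,b)$, that represents every subset of $V$ containing no island of size at least $2^K$.*

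The idea is as follows. Choosing a position forbids all positions reachable from it, and the forbidden region spreads through space as the word is read. We design $\mathsf W_k$ to act as a sweep. It can extend the forbidden region over any target, collect the islands of level below $k$ on the way, and overshoot by at most $r_k$.

To pass to the next level, we list the $2^h$ candidate islands of level $k$ in a cube, with sweeps between them. Done naively, the overshoots would add up to $2^hr_k$. We nest the sweeps in a binary tree of shrinking windows, which reduces the total to $hr_k$. This fits in the gap between islands of level $k$.

### 3.3 Measures with Sparse Coverage

As in [6], give site $j$ the *coverage radius* $R_j:=\min\{k\in\mathbb Z_+:|\alpha_j|\le ag^k\}$. The *covered set* is
$$\Omega(\alpha):=\{i\in V:\ \|i-j\|<R_j\text{ for some }j\in V\}.$$
The next lemma is the lattice form of the barrier argument of [6].

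**Lemma 2 (Optimal supports are covered).** *If $\beta\in[\beta_0,\infty)^n$, every optimal solution of (1) has $\operatorname{supp}(z)\subseteq\Omega(\alpha)$.*

**Definition 4 (Sparse coverage).** A measure $\mu$ has *$(\varepsilon,\theta,s)$-sparse coverage* if, for all $J\subseteq V$ and all integers $k_j\ge1$,
$$\mathbb P(R_j\ge k_j\text{ for all }j\in J)\le\prod_{j\in J}\varepsilon e^{-\theta k_j^s}.$$

**Lemma 3 (Large islands are unlikely).** *For $s\in(0,d]$ and $\theta>0$ there is $\varepsilon_\star=\varepsilon_\star(d,b,s,\theta)>0$, nondecreasing in $\theta$, such that the following holds. If $\mu$ has $(\varepsilon,\theta,s)$-sparse coverage with $\varepsilon\le\varepsilon_\star$, then for all $v\in V$ and $m\ge1$,*
$$\mathbb P\big(\Omega(\alpha)\text{ contains an island of size }m\text{ through }v\big)\le2\exp\Big(-\frac\theta2\Big(\frac m{2\cdot4^d}\Big)^{s/d}\Big).$$

**Theorem 4 (Exactness under sparse coverage).** *Under the hypotheses of Lemma 3, let $K\ge0$ be the least integer with*
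$$2^K\ge L:=2\cdot4^d\Big(\frac2\theta\log\frac{2n^2}\delta\Big)^{d/s}.$$
*Let $\widehat{\mathsf W}_K$ be $\mathsf W_K$ followed by the single letter $V$. Then $\mathcal P(\widehat{\mathsf W}_K)$ is a $(\mu,\Gamma,\delta)$-probabilistically exact approximation of $\mathcal P$.*

**Proposition 1 (Product measures).** *Suppose a product measure satisfies (ii) and $\mathbb P(|\alpha_i|\le a)\ge p_0$ for all $i$. Then it has $(\varepsilon,\theta,s)$-sparse coverage with*
$$\theta=q(\log g)^s/2^{s+1},\qquad\varepsilon=e^\theta\sqrt{M(1-p_0)} .$$

### 3.4 The SOCP Formulation

Given a word $\mathsf W=(S_1,\dots,S_T)$, introduce for each position $i$ scalars $u_i,y_i,t_i\ge0$ and a vector $x^i$ supported on $S_i$. Consider
$$\begin{aligned}
&t\ge\sum_it_i,\qquad x=\sum_ix^i,\qquad z=\sum_iy_i\mathbf 1_{S_i},\\
&(x^i)^\top Qx^i\le t_iy_i,\qquad u_i+y_i\le1\qquad\text{for all }i,\\
&u_i+y_i\le u_j\qquad\text{for all }i\to j.
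\end{aligned}\tag{4}$$
The constraints on $(u,y)$ are the standard lift of Stanley's chain polytope [16]. The conic constraints are perspective constraints [8].

**Proposition 2 (Convex hull of a word).** *The projection of (4) onto $(t,x,z)$ is closed and equals $\operatorname{conv}(\mathcal P(\mathsf W))$. If $\mathsf W$ has load $\nu\ge1$, then (4) has size $O((2b+1)^dn\nu^2)$.*

*Proof of Theorem 1.* Take $\theta$ from Proposition 1, and choose $p_\star<1$ with $e^\theta\sqrt{M(1-p_\star)}\le\varepsilon_\star$. Theorem 4 then applies. The word $\widehat{\mathsf W}_K$ has load at most $1+\exp(c_32^K)$, and $2^K\le1+2L$. Proposition 2 gives (2). ∎

## Declaration of AI Use

This paper was written by an AI model. Its proofs have not been independently refereed.

## A Proofs

For $A\subseteq\mathbb Z^d$, write $A^{+r}:=\{v\in\mathbb Z^d:\operatorname{dist}(v,A)\le r\}$. The distance to the empty set is infinite.

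### A.1 Proof of Lemma 1

At each merge in the construction of an island, draw an edge between a closest pair of sites of the two parts. The edges form a spanning tree. We claim that, for an island of size $m$ and every $j\ge0$, at most $(m/2^j-1)_+$ edges are longer than $r_j$.

Argue by induction, and consider the last merge, of sizes $m_1\le m_2$. If the new edge has length at most $r_j$, the claim follows from superadditivity of $y\mapsto(y-1)_+$. Otherwise both parts have level at least $j$, so $m_1\ge2^j$. The count is then at most $(m_1/2^j-1)+(m_2/2^j-1)+1=m/2^j-1$.

For an island of level $k$ we have $m/2^k-1<1$, so no edge is longer than $r_k$. The diameter bound follows.

Now let $T$ be an $N$-subset of an island of size $m$ containing $v$. Walk around the tree from $v_0:=v$, using each edge twice. List $T$ as $v_1,\dots,v_N$ in order of first visit. The increments $u_i:=v_i-v_{i-1}$ determine $T$.

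If $\|u_i\|>2^jr_j$, then the walk from $v_{i-1}$ to $v_i$ has more than $2^j$ steps or has a step longer than $r_j$. Each alternative occurs for at most $2m/2^j$ indices $i$. With $J:=\lfloor\log_2(m/N)\rfloor$, the number of such indices is therefore at most $8N2^{J-j}$. Since $1+2^jr_j\le\Lambda^{(j+2)^2}$,
$$\sum_{i=1}^N\log(1+\|u_i\|)\le N\log\Lambda\Big[(J+2)^2+8\sum_{j\ge J}2^{J-j}(j+3)^2\Big]\le cN(J+1)^2\log\Lambda=:H,$$
where $c$ is an absolute constant. The number of sequences satisfying this inequality is at most
$$e^{(d+1)H}\Big(\sum_{u\in\mathbb Z^d}(1+\|u\|)^{-d-1}\Big)^N .$$
The series converges, $J+1\le\log_2(2m/N)$, and $\Lambda\ge2$. This gives the bound with $c_1$ depending only on $d$. ∎

### A.2 Proof of Theorem 3

**Step 1: construction.** Let $\mathsf W_0$ be the empty word, and suppose $\mathsf W_k$ has been defined. For a set $A$, let $\mathsf W_k[A]$ be the subsequence of letters contained in $A$.

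Set $\ell:=r_{k+1}/\Lambda=\Lambda^{2k+2}r_k$. By (3),
$$b\le r_k,\qquad3r_k\le\ell,\qquad(4\chi+4)\ell\le r_{k+1}/4.\tag{5}$$
Partition $\mathbb Z^d$ into a grid of cubes of side $\ell$. Color each cube by its grid position modulo $4$, using colors $1,\dots,\chi$. The enlarged cube $\widehat B:=B^{+\ell}$ has diameter less than $3\ell$. Distinct enlarged cubes of one color are at distance greater than $\ell$.

Assign each island of level $k$ to one cube that it meets, and let $\mathcal L_B$ be the set of islands assigned to $B$. By Lemma 1 and the inequality $(k+2)^2\le5\cdot2^k$,
$$|\mathcal L_B|\le\ell^d\Lambda^{c_12^{k+1}}\le\Lambda^{c_22^k}\le2^{h_k},\qquad\text{where }h_k:=\lceil c_22^k\log_2\Lambda\rceil .$$
Define the windows $B_h:=B^{+(2^{k+1}+h)r_k}$ for $0\le h\le h_k$. Every member of $\mathcal L_B$ lies in $B_0$. Also $B_{h_k}\subseteq\widehat B$, because
$$2^{k+1}+h_k\le2^k(3+c_2\log_2\Lambda)\le\Lambda^{2k+2}.$$

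For $\mathcal L\subseteq\mathcal L_B$ with $|\mathcal L|\le2^h$, define a word $\mathsf X_h(\mathcal L)$ as follows. The word $\mathsf X_0(\mathcal L)$ lists the member of $\mathcal L$, if there is one. For $h\ge1$, split $\mathcal L$ into parts $\mathcal L',\mathcal L''$ of size at most $2^{h-1}$ and concatenate:
$$\mathsf X_h(\mathcal L):=\mathsf X_{h-1}(\mathcal L')\ \ \mathsf W_k[B_h]\ \ \mathsf X_{h-1}(\mathcal L'').$$
All letters of $\mathsf X_h(\mathcal L)$ lie in $B_h$. Put $\mathsf X_B:=\mathsf X_{h_k}(\mathcal L_B)$. Let $\mathsf Y_c$ be the concatenation of the words $\mathsf X_B$ over the cubes of color $c$ that meet $V$. Finally, set
$$\mathsf W_{k+1}:=\mathsf W_k\,\mathsf Y_1\,\mathsf W_k\,\mathsf Y_2\cdots\mathsf W_k\,\mathsf Y_\chi\,\mathsf W_k .$$

**Step 2: load.** Let $\nu_k$ be the load of $\mathsf W_k$. The word $\mathsf X_B$ consists of at most $2^{h_k}$ single letters and at most $2^{h_k}$ subsequences of $\mathsf W_k$. Each site lies in at most one enlarged cube of each color. Hence
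$$\nu_{k+1}\le(\chi+1)\nu_k+\chi2^{h_k}(\nu_k+1),\qquad\text{and so}\qquad\nu_{k+1}+1\le3\chi2^{h_k}(\nu_k+1).$$
Since $\nu_0=0$ and $h_k=O(2^k)$, we obtain $\nu_K\le\exp(c_32^K)$.

**Step 3: runs.** A *run* of a word $(S_1,\dots,S_T)$ from $U$ to $U'$ consists of sets $U\subseteq U_0\subseteq\dots\subseteq U_T=U'$ in $\mathbb Z^d$ and a set of *selected* positions, such that:

- if $i$ is selected, then $\operatorname{dist}(S_i,U_{i-1})>b$;
- if $i$ is selected or $\operatorname{dist}(S_i,U_{i-1})\le b$, then $S_i\subseteq U_i$.

The selected positions form an antichain. Indeed, suppose $S_i\subseteq U_i$ and $i\to j$. Then $\operatorname{dist}(S_j,U_{j-1})\le b$, so $j$ is not selected and $S_j\subseteq U_j$. Now iterate along any path that starts at a selected position.

We use four immediate properties of runs.

- *Concatenation.* Runs from $U$ to $U'$ and from $U'$ to $U''$ combine into a run of the concatenated word.
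- *Deletion.* An unselected letter $S_i$ can be deleted, by dropping $U_{i-1}$ from the sequence.
- *Idling.* If each letter is contained in $U$ or is at distance greater than $b$ from $U$, there is a run from $U$ to $U$ that selects nothing.
- *Padding.* A set at distance greater than $b$ from all letters can be added to every set of a run.

Call a family $\mathcal F$ of islands *separated* if $\operatorname{dist}(I,I')>r_{\min\{k(I),k(I')\}+1}$ for all distinct $I,I'\in\mathcal F$. Call a set $U$ *safe* for $\mathcal F$ if $\operatorname{dist}(U,I)>r_{k(I)+1}/2$ for all $I\in\mathcal F$. A union of safe sets is safe. We prove the following statement by induction on $k$.

> $(\mathrm S_k)$ Let $\mathcal F$ be a separated family of islands of level below $k$, let $U$ be safe for $\mathcal F$, and let $A\supseteq U$. Then $\mathsf W_k$ has a run from $U$ to some $U'$ that selects a subfamily $\mathcal G\subseteq\mathcal F$, where $A\subseteq U'\subseteq A^{+r_k}$ and $U'$ is safe for $\mathcal F\setminus\mathcal G$.

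We call $A$ the *target*. For $k=0$ the family is empty, and we take $U'=A$. Assume $(\mathrm S_k)$ from now on.

**Step 4: selecting one island of level $k$.**

*Claim.* Let $I\in\mathcal L\subseteq\mathcal L_B$ with $|\mathcal L|\le2^h$. Let $\mathcal F$ be a separated family of islands of level below $k$ for which the set $I$ is safe. Then $\mathsf X_h(\mathcal L)$ has a run from $\emptyset$ to some $U'\subseteq B_h$ that selects $I$ and a subfamily $\mathcal G\subseteq\mathcal F$, with $U'$ safe for $\mathcal F\setminus\mathcal G$.

We use induction on $h$. For $h=0$, select $I$ and take $U'=I$. Let $h\ge1$. If $I\in\mathcal L''$, idle at $\emptyset$ through the first two factors and apply the induction hypothesis to the third.

If $I\in\mathcal L'$, apply the induction hypothesis to the first factor. The run ends at a subset of $B_{h-1}$ that is safe for the unselected members of $\mathcal F$. Apply $(\mathrm S_k)$ to those members with target $B_{h-1}$. This gives a run of $\mathsf W_k$ ending at a set $U'$ with $B_{h-1}\subseteq U'\subseteq B_h$, safe for the members that remain. Its selected letters lie in $U'\subseteq B_h$, so deletion turns it into a run of $\mathsf W_k[B_h]$. All letters of the third factor lie in $B_{h-1}\subseteq U'$, so we can idle through it. The claim follows.

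**Step 5: proof of $(\mathrm S_{k+1})$.** Let $\mathcal F$, $U$ and $A$ be given. Call the members of $\mathcal F$ of level below $k$ *small*. Let $\mathcal T$ consist of the members of level $k$ within distance $3r_{k+1}/4$ of $A$. Let $T_c$ be the union of the members of $\mathcal T$ assigned to cubes of color at most $c$.

For $c=0,\dots,\chi$ we construct a run of $\mathsf W_k\mathsf Y_1\cdots\mathsf W_k\mathsf Y_c$ from $U$ to a set $D_c$ with three properties:

- it selects the members of $\mathcal T$ that make up $T_c$, together with some small islands;
- $D_c$ is safe for the unselected small islands;
- $D_c\subseteq(U\cup T_c)^{+4c\ell}$.

Take $D_0=U$. Given $D_{c-1}$, call a cube $B$ of color $c$ *near* if $\operatorname{dist}(\widehat B,D_{c-1})\le2r_k$, and *far* otherwise. Let $A_c$ be the union of $D_{c-1}$ and the enlarged near cubes. Apply $(\mathrm S_k)$ to the unselected small islands with target $A_c$. By (5), the run reaches a set $D$ with
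$$A_c\subseteq D\subseteq A_c^{+r_k}\subseteq D_{c-1}^{+4\ell}.$$
For a far cube we have $\operatorname{dist}(\widehat B,A_c)>2r_k$, and hence $\operatorname{dist}(\widehat B,D)>r_k\ge b$.

Suppose $I\in\mathcal T$ is assigned to a cube $B$ of color $c$. Safety of $U$ and separation of $\mathcal F$ give $\operatorname{dist}(I,U\cup T_{c-1})>r_{k+1}/2$. Since $I\subseteq\widehat B$,
$$\operatorname{dist}(\widehat B,D_{c-1})>r_{k+1}/2-4\chi\ell-3\ell>2r_k .$$
Thus $B$ is far. No other member of $\mathcal T$ is assigned to $B$, because $3\ell<r_{k+1}$.

Now traverse the factors $\mathsf X_B$ of $\mathsf Y_c$ in order. Each factor will add only sites of its own $\widehat B$ to the current set. So when the turn of a far cube comes, $\widehat B$ is still at distance greater than $b$ from the current set. There are three cases.

- If $B$ is near, then $\widehat B\subseteq D$, and we idle.
- If $B$ is far and no member of $\mathcal T$ is assigned to it, we idle.
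- If $I\in\mathcal T$ is assigned to $B$, we apply Step 4 to $I$ and the unselected small islands, and pad the run with the current set. Step 4 applies because separation makes $I$ safe for the small islands.

In the third case, the added set lies in $\widehat B\subseteq I^{+3\ell}$ and is safe for the small islands that remain unselected. The resulting set $D_c$ therefore has the three properties.

On the last copy of $\mathsf W_k$, apply $(\mathrm S_k)$ with target $A\cup D_\chi$. The run ends at a set $U'$ that is safe for the unselected small islands and satisfies
$$A\subseteq U'\subseteq(A\cup T_\chi)^{+(4\chi+1)\ell}.$$
Since $T_\chi\subseteq A^{+(3r_{k+1}/4+3\ell)}$, (5) gives $U'\subseteq A^{+r_{k+1}}$. An unselected member of level $k$ is at distance greater than $3r_{k+1}/4$ from $A$ and greater than $r_{k+1}$ from $T_\chi$. By (5), it is at distance greater than $r_{k+1}/2$ from $U'$. This proves $(\mathrm S_{k+1})$.

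**Step 6: conclusion.** Let $S\subseteq V$ contain no island of size at least $2^K$. Start from the singletons of $S$ and merge as in Definition 3 until no merge is possible. The result is a partition of $S$ into a separated family $\mathcal F$ of islands of level below $K$.

Apply $(\mathrm S_K)$ with $U=\emptyset$ and $A=V$. A set containing $V$ is safe only for the empty family, so $\mathcal G=\mathcal F$. The selected positions form an antichain whose letters have union $S$. ∎

### A.3 Proof of Lemma 2

Let $(t,x,z)$ be optimal and let $S=\operatorname{supp}(z)$, so that $x_S=-\frac12Q_{SS}^{-1}\alpha_S$. We use a simple form of the inverse decay estimate of [5]. In the expansion
$$Q_{SS}^{-1}=\lambda_{\max}^{-1}\sum_{k\ge0}(I-Q_{SS}/\lambda_{\max})^k,$$
the $k$th power has spectral norm at most $(1-\lambda_{\min}/\lambda_{\max})^k$. Its $(i,j)$ entry vanishes when $kb<\|i-j\|$. Hence $|(Q_{SS}^{-1})_{ij}|\le g^{-2\|i-j\|}/\lambda_{\min}$.

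Suppose $i\in S\setminus\Omega(\alpha)$. Then $|\alpha_j|\le ag^{\|i-j\|}$ for every $j$, so
$$|x_i|\le\frac{aZ}{2\lambda_{\min}}=\frac12\sqrt{\frac{\beta_0}{\lambda_{\max}}}.$$
Because $(2Qx+\alpha)_i=0$, setting $x_i=z_i=0$ and updating $t=x^\top Qx$ changes the objective by $Q_{ii}x_i^2-\beta_i\le\beta_0/4-\beta_0<0$. This contradicts optimality. ∎

### A.4 Proof of Lemma 3

Suppose $I\subseteq\Omega(\alpha)$ is an island of size $m$ containing $v$. For $k\ge1$, let $I_k$ be the set of sites of $I$ at distance less than $k$ from some $j$ with $R_j=k$. These sets cover $I$.

If $|I_k|\ge m/(4k^2)$, let $T_k$ be a maximal subset of $I_k$ with pairwise distances at least $2k-1$. Maximality gives $|I_k|\le(4k)^d|T_k|$. Otherwise let $T_k=\emptyset$. Put $N_k:=|T_k|$. Since $\sum_k1/(4k^2)<1/2$,
$$\sum_kN_kk^d\ge\frac m{2\cdot4^d},\qquad\text{and}\qquad1\le\frac m{N_k}\le4k^2(4k)^d\ \text{ whenever }N_k>0.\tag{6}$$

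For each site of $T_k$, choose a site $j$ at distance less than $k$ with $R_j=k$. Let $J_k$ be the set of chosen sites. The spacing of $T_k$ gives $|J_k|=N_k$. The sets $J_k$ are disjoint because their radii differ.

Fix a finitely supported sequence $(N_k)$ satisfying (6). By Lemma 1, the set $J_k$ belongs to a deterministic list of at most $H_k^{N_k}$ sets, where
$$H_k:=(2k)^d\Lambda^{c_1\log_2^2(8k^2(4k)^d)}.$$
As $\log H_k=O(\log^2(2k))$, the number
$$\varepsilon_\star:=\Big(2\sum_{k\ge1}H_ke^{-\theta k^s/2}\Big)^{-1}$$
is positive and nondecreasing in $\theta$. By sparse coverage, the probability that some disjoint choice from these lists has $R_j\ge k$ on every $J_k$ is at most $\prod_k(\varepsilon H_ke^{-\theta k^s})^{N_k}$.

Subadditivity of $y\mapsto y^{s/d}$ and (6) give $\sum_kN_kk^s\ge(m/(2\cdot4^d))^{s/d}$. Put $\eta_k:=\varepsilon H_ke^{-\theta k^s/2}$, so that $\sum_k\eta_k\le1/2$. Summing over the sequences $(N_k)$ bounds the probability in the lemma by
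$$\exp\Big(-\frac\theta2\Big(\frac m{2\cdot4^d}\Big)^{s/d}\Big)\prod_k\frac1{1-\eta_k}.$$
The product is at most $(1-\sum_k\eta_k)^{-1}\le2$. ∎

### A.5 Proof of Theorem 4

Sum the bound of Lemma 3 over $v\in V$ and $L\le m\le n$. With probability at least $1-\delta$, the set $\Omega(\alpha)$ contains no island of size at least $2^K$. The same is then true of each of its subsets.

On this event, Lemma 2 and Theorem 3 show that $\mathsf W_K$ represents every optimal support, for every $\beta\in[\beta_0,\infty)^n$. Appending a last letter preserves the existing antichains, so $\widehat{\mathsf W}_K$ represents these supports too. It also represents $V$, which is an optimal support for $\beta=\mathbf 0$.

Finally, $\mathcal P(\widehat{\mathsf W}_K)$ is a nonempty finite union of closed epigraphs, so it is upward-closed. ∎

### A.6 Proof of Proposition 1

For $k\ge1$, the event $R_j\ge k$ is the event $|\alpha_j|>ag^{k-1}$. Its probability is at most $1-p_0$. For $k\ge2$, Markov's inequality also bounds it by
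$$M\exp\big(-q((k-1)\log g)^s\big)\le Me^{-2\theta k^s}.$$
The geometric mean of the two bounds is at most $\varepsilon e^{-\theta k^s}$. For $k=1$, use $1-p_0\le\sqrt{M(1-p_0)}=\varepsilon e^{-\theta}$. Independence completes the proof. ∎

### A.7 Proof of Proposition 2

The letters of an antichain are at pairwise distance greater than $b$. They are therefore disjoint, and the quadratic form splits as a sum over them.

Take a point of $\mathcal P(\mathsf W)$ whose support is represented by the antichain $\mathcal A$. For $i\in\mathcal A$, let $y_i=1$, let $x^i$ be the restriction of $x$ to $S_i$, and let $t_i=(x^i)^\top Qx^i$. Set these variables to zero at all other positions. Let $u_j=1$ if a path of positive length leads from $\mathcal A$ to $j$, and let $u_j=0$ otherwise. This satisfies (4). Since (4) is convex, its projection contains $\operatorname{conv}(\mathcal P(\mathsf W))$.

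Conversely, take a solution of (4), and let $\xi$ be uniform on $[0,1)$. The intervals $[u_i,u_i+y_i)$ are disjoint along each directed path. Hence $\mathcal A_\xi:=\{i:u_i\le\xi<u_i+y_i\}$ is an antichain, and $\mathbb P(i\in\mathcal A_\xi)=y_i$. The random point
$$\Big(t-\sum_{i:\,y_i>0}t_i+\sum_{i\in\mathcal A_\xi}\frac{t_i}{y_i},\ \ \sum_{i\in\mathcal A_\xi}\frac{x^i}{y_i},\ \ \sum_{i\in\mathcal A_\xi}\mathbf 1_{S_i}\Big)$$
lies in $\mathcal P(\mathsf W)$ and takes finitely many values. Its mean is $(t,x,z)$, because $y_i=0$ forces $x^i=0$.

All variables in (4) are bounded when $t$ is bounded, so the projection is closed. For the size, note that $T\le\sum_i|S_i|\le n\nu$. Each pair $i\to j$ is witnessed by two sites at distance at most $b$, so there are at most $(2b+1)^dn\nu^2$ such pairs. ∎

### A.8 Proof of Theorem 2

Let $\mathrm{COR}_m:=\operatorname{conv}\{uu^\top:u\in\{0,1\}^m\}$. We use two known bounds.

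- A lift of $\mathrm{COR}_m$ over a product of $2\times2$ semidefinite cones needs $2^{\Omega(m)}$ factors [7].
- A semidefinite lift of $\mathrm{COR}_m$ has order $2^{\Omega(m^{2/13})}$ [13].

A second-order cone of dimension $k$ can be represented with $O(k)$ semidefinite cones of order two. It thus suffices to obtain $\mathrm{COR}_m$, with $m=\Omega(\sqrt n/\log n)$, as a linear image of an affine section of $\operatorname{conv}(\mathcal X)$. We do so by routing wires through a grid, in the spirit of [1].

**The matrix.** A *tile* assigns an ordered pair of bits to each side of a square, so there are $256$ tiles. Choose an integer $\kappa\ge1$ with $256p_0^{\kappa^2}\le0.003$. Let $V=\{1,\dots,16\kappa N\}^2$, divided into $N\times N$ blocks of side $16\kappa$. In each block, label $\kappa^2$ sites with each tile.

Join two distinct sites if they lie in one block, or if their blocks share a side on which their tiles disagree. Let $E$ be the adjacency matrix of this graph. Its degrees are at most $\Delta:=1280\kappa^2$. The matrix $Q:=I+E/(4\Delta)$ is $(2,32\kappa)$-banded, with spectrum in $[3/4,5/4]$.

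**A good data vector.** Call a site *live* if $\alpha_i=-2$. Call a block *open* if every tile labels one of its live sites, and *closed* otherwise. Blocks are closed independently, each with probability at most $0.003$.

Let $w:=\lceil\log N\rceil$ and $m:=\lfloor N/w\rfloor$. Take $m$ disjoint horizontal strips and $m$ disjoint vertical strips, each $w$ blocks wide. Suppose a strip has no lengthwise crossing by side-adjacent open blocks. By planar duality, a self-avoiding path of closed blocks, with diagonal steps allowed, joins its two long sides. This has probability at most $N(8\cdot0.003)^w\le N^{-2}$.

For $N\ge5$, all strips are therefore crossed with probability greater than $1/2$. Let $\mathcal X$ be a $(\mu,\Gamma,1/2)$-probabilistically exact approximation. We can fix an $\alpha$ for which all strips are crossed and $h_{\mathcal X}(\alpha,\cdot)=h_{\mathcal P}(\alpha,\cdot)$ on $\Gamma$. Let $P_1,\dots,P_m$ and $P'_1,\dots,P'_m$ be self-avoiding crossings of the horizontal and vertical strips. Each $P_i$ shares a block with each $P'_j$.

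**Stable sets.** Let $S$ be a set of live sites, and let $e:=E_{SS}\mathbf 1$ be its degree vector. The minimum of $t+\alpha^\top x+\mathbf 1^\top z$ over the points of $\mathcal P$ with $z=\mathbf 1_S$ is
$$|S|-\mathbf 1^\top Q_{SS}^{-1}\mathbf 1=\frac{\mathbf 1^\top e}{4\Delta}-\frac{e^\top Q_{SS}^{-1}e}{16\Delta^2}\ge\frac{\mathbf 1^\top e}{6\Delta}.\tag{7}$$
The inequality uses $e^\top Q_{SS}^{-1}e\le\frac43\Delta\,\mathbf 1^\top e$. So this minimum is zero if $S$ is stable, and positive otherwise.

If $S$ is stable, then $\mathcal X$ contains $(|S|,\mathbf 1_S,\mathbf 1_S)$. To see this, take $\beta_i=1/2$ on $S$ and $\beta_i=2n$ elsewhere. Since $x^\top Qx+\alpha^\top x\ge-4n/3$, a support not contained in $S$ has positive value. A support $S'\subseteq S$ has optimal value $-|S'|/2$. The stated point is thus the unique optimum over $\mathcal P$. The infimum over $\mathcal X$ has the same value, and it is attained because $\mathcal X$ is closed and the sublevel sets are bounded.

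**The section.** Consider the blocks that lie on some crossing. Call a tile *admissible* in such a block if it meets the following conditions.

- If the block is on $P_i$, the first bits agree on the sides that $P_i$ crosses. Their common value is the tile's *horizontal bit*.
- If the block is on $P'_j$, the second bits agree on the sides that $P'_j$ crosses. Their common value is its *vertical bit*.
- If the block is on both $P_i$ and $P'_i$, the horizontal and vertical bits are equal.

Let $F$ be the set of live sites in these blocks that carry admissible tiles. A *tiling* is a stable subset of $F$ with one site in each of these blocks.

In a tiling, the horizontal bit along $P_i$ and the vertical bit along $P'_i$ equal one constant $u_i$. Every $u\in\{0,1\}^m$ occurs. Indeed, put first bit $u_i$ on the sides crossed by $P_i$, put second bit $u_j$ on the sides crossed by $P'_j$, and set all other bits to zero. The required tiles are available because the blocks are open.

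Intersect $\operatorname{conv}(\mathcal X)$ with the affine space
$$z_v=0\ \ (v\notin F),\qquad t+\alpha^\top x+\mathbf 1^\top z=0,\qquad\sum_{v\in B}z_v=1\ \text{ for each block }B\text{ on a crossing}.$$
Write a point of this section as a convex combination of points of $\mathcal X$. The first equations force all supports into $F$. By (7), the second equation then forces them to be stable. Since blocks are cliques, the last equations force them to be tilings. Conversely, every tiling $S$ contributes the point $(|S|,\mathbf 1_S,\mathbf 1_S)$.

For each pair $(i,j)$, fix a block common to $P_i$ and $P'_j$. Let $Y_{ij}$ be the sum of $z_v$ over the sites of $F$ in that block whose horizontal and vertical bits both equal one. On a tiling, $Y=uu^\top$. The linear map $z\mapsto Y$ therefore sends the section onto $\mathrm{COR}_m$. ∎

## B Explicit Distributions: Proof of Corollary 1

**Sub-Gaussian data.** Put $\tau_j:=ag^{k_j-1}$ for $j\in J$. If $R_j\ge k_j$ for all $j\in J$, then $\sum_j\pm\tau_j\alpha_j>\sum_j\tau_j^2$ for some choice of signs. A Chernoff bound and a union bound over the signs give
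$$\mathbb P(R_j\ge k_j\text{ for all }j\in J)\le\prod_{j\in J}2\exp\big(-\tau_j^2/(2\sigma^2)\big).$$
Let $c_g:=\min_{k\ge1}g^{2k-2}/k^d>0$, so that $g^{2k-2}\ge(1+c_gk^d)/2$. Then $\mu$ has $(\varepsilon,\theta,d)$-sparse coverage with
$$\varepsilon=2e^{-a^2/(4\sigma^2)},\qquad\theta=c_ga^2/(4\sigma^2).$$
Recall that $a^2$ is proportional to $\beta_0$ and that $\varepsilon_\star$ is nondecreasing in $\theta$. Hence $\varepsilon\le\varepsilon_\star$ once $\beta_0/\sigma^2$ exceeds a constant. Theorems 3 and 4 and Proposition 2 give the stated size.

**Independent data.** In case 2, take $s=d$ and $q=C/\gamma$, and note that $q\log_+^dy-y^\zeta$ is bounded above on $y\ge0$. In case 3, take $s=1$. In both cases, $\mathbb E\exp(q\log_+^s|\alpha_i|)\le M'$ for a constant $M'$ independent of $\beta_0$.

For $a\ge1$, condition (ii) then holds with $M'$, and Markov's inequality gives $\mathbb P(|\alpha_i|>a)\le M'\exp(-q\log^sa)$. Since $p_\star$ does not depend on $\beta_0$, condition (i) holds for all sufficiently large $\beta_0$. Theorem 1 gives the stated sizes. ∎
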